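\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\RR}{\mathfrak R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\emph{#1:}}\ }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{A Sharp Smoothness Threshold for Denoising by Kernel and Nystr\"om Operator Learning}
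\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when kernel operator learning can learn an optimal denoiser. A random function with an unknown law is observed in white noise of level $\sigma$, and its posterior mean is to be learned from $n$ noisy--clean pairs. For signals in the Sobolev ellipsoid with semi-axes $Rj^{-s}$, we prove that the smallest worst-case excess risk of a kernel expansion, over all bounded scalar kernels and all ways of fitting the coefficients, is
\[
\exp\Bigl(-\Theta\bigl(\min\{\log n,\ (\sigma/R)(\log n)^{s+1/2}\}\bigr)\Bigr),
\]
and that Nystr\"om regression attains it. Algebraic rates are therefore impossible for $s<1/2$, although the problem itself has minimax rate $1/n$. For $s>1/2$ we prove that a source condition and polynomial spectral decay hold automatically, for every signal law, with one inverse multiquadric kernel. For a general convex signal class the threshold lies at metric entropy $\varepsilon^{-2}$. In particular, kernels learn to denoise signals of bounded variation at an algebraic rate, and no kernel does so for images of bounded variation.
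\end{abstract}

\maketitle

\section{Introduction}

Denoising asks for a signal or an image $z$ from a corrupted copy
\begin{equation}\label{model}
x=z+\sigma\xi ,
\end{equation}
where $\xi$ is Gaussian white noise. Classical procedures such as wavelet shrinkage \cite{DJ} are designed for a class $\K$ of signals. If the signals are drawn from a law on $\K$, the best procedure is the Bayes denoiser $x\mapsto\E[z\mid x]$. This is a nonlinear operator between function spaces, and one may try to learn it from examples.

Gupta, Silmana and Sivananthan \cite{GSS} proposed to do so by Nystr\"om regression in a vector-valued reproducing kernel Hilbert space (vRKHS), and tested the method on signals, images and tomographic data. Their analysis builds on the theory of vector-valued regularization \cite{CDV,Meunier} and of Nystr\"om subsampling \cite{RCR,LMP}; see \cite{WW} for later work on projected spectral methods. The rates in this theory are conditional on a source condition for the target and on the spectral decay of a covariance operator. In denoising, the target and the covariance operator are both determined by the law of $z$. This leaves a basic question: \emph{is there a kernel for which such conditions hold for all signal laws on $\K$?}

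General results on operator learning do not answer it. Lipschitz operators can be learned only at logarithmic rates \cite{KLM,Liu}. Hoang, Wang and Zech \cite{HWZ} obtain algebraic minimax rates for holomorphic operators, but they assume holomorphy and a fixed product law of the inputs on a compact set. On the negative side, inner-product kernels in high dimension are known to fit only polynomials of low degree \cite{GMMM}. The closest work on denoising is that of Wang \cite{Wang}. For a model in $\mathbb R^d$ with a hidden non-Gaussian direction, it proves lower bounds, polynomial in $d$, for dictionaries independent of that direction and for ridge regression with dot-product kernels. Here we treat function spaces and arbitrary kernels centred at the data, and we prove upper bounds that match the lower ones.

\smallskip
\textbf{Main Contributions.} Let $\RR_n$ be the smallest worst-case excess risk of a kernel expansion built from $n$ examples (Definition~\ref{def:risk}).
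\begin{enumerate}[label=(\roman*)]
\item For the ellipsoid $\{\sum_j j^{2s}z_j^2\le R^2\}$ we prove the phase transition
\[
\RR_n=\begin{cases}
n^{-1+o(1)},& s>1/2,\\
n^{-\Theta(\min\{1,\sigma/R\})},& s=1/2,\\
\exp\bigl(-\Theta\bigl((\sigma/R)(\log n)^{s+1/2}\bigr)\bigr),&0<s<1/2,
\end{cases}
\]
where the constants in $\Theta$ depend only on $s$ (Theorem~\ref{thm:sobolev} and Corollary~\ref{cor:one}). Unrestricted estimators attain $1/n$ in all three cases.
\item For $s>1/2$ we verify source and capacity conditions for a fixed inverse multiquadric kernel. The estimator of \cite{GSS} then has risk $O(n^{-2s/(2s+1)+\eta})$ for every signal law, with $\eta>0$ as small as we wish (Theorem~\ref{thm:imq}).
\item For a convex class $\K$, algebraic rates are attainable if the metric entropy is $O(\varepsilon^{-\kappa})$ for some $\kappa<2$. They are unattainable if it is not $O(\varepsilon^{-2})$ (Theorem~\ref{thm:general}).
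\end{enumerate}

Section~\ref{sec:2} describes the model and the estimators, and Section~\ref{sec:3} contains the convergence analysis. Section~\ref{sec:4} treats signals, images and the Radon transform.

\section{Kernel Denoising and Nystr\"om Approximations: Background and Problem}\label{sec:2}

\subsection{The regression problem}
We expand functions in an orthonormal basis. Then $z\in\ell^2$, the noise $\xi$ is a sequence of independent standard normal variables with law $\Gamma$, and $x\in\mathbb R^{\mathbb N}$. The response $y$ lies in a separable Hilbert space $\Y$. In denoising, $y=z$.

\begin{assumption}\label{ass}
The signal $z$ takes values in a Borel set $\K\subset\ell^2$ which has at least two points and lies in the ball of radius $R$ about the origin. The pair $(z,y)$ is independent of $\xi$, the response $y$ is bounded, and $x$ is given by \eqref{model}.
\end{assumption}

Nothing else is assumed about the law of $z$, which we call the prior. Our main example is
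\[
\mathcal E_s(R)=\Bigl\{z:\ \sum_{j\ge1}j^{2s}z_j^2\le R^2\Bigr\},\qquad s>0 .
\]
A Sobolev ball of order $\beta$ on a torus of dimension $D$ corresponds to $s=\beta/D$.

Let $\rho$ be the law of $(x,y)$, let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X;\Y)$, and put $f_\rho(x)=\E[y\mid x]$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$. We observe $n$ independent pairs $(x_i,y_i)$.

\emph{In all proofs we take $\sigma=1$}, which replaces $\K$ by $\K/\sigma$ and $R$ by $R/\sigma$. By the Cameron--Martin formula, the density of $\rho_X$ with respect to $\Gamma$ and the regression function are
\begin{equation}\label{bayes}
p_\rho(x)=\E L_z(x),\qquad f_\rho(x)=\frac{\E[yL_z(x)]}{p_\rho(x)},\qquad L_z(x)=e^{\ip zx-\|z\|^2/2}.
\end{equation}
Here the expectations are over $(z,y)$. Jensen's inequality gives
\begin{equation}\label{moments}
p_\rho(x)\ge e^{\ip{\E z}{x}-R^2/2},\qquad \int p_\rho^{\,q+1}\dd\Gamma\le e^{q^2R^2}\quad(q\ge1).
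\end{equation}

\subsection{Nystr\"om subsampling and kernel expansions}
Let $k$ be a positive definite kernel with $k(x,x)\le1$, RKHS $\mathcal H$ and feature map $\phi$. The vRKHS of $k\cdot Id_\Y$ is $\G=\mathcal H\otimes\Y$. Choose $m$ training inputs uniformly without replacement. By symmetry we may take them to be $x_1,\dots,x_m$. The Nystr\"om estimator is
\begin{equation}\label{nys}
\widehat f_{m,\lambda}=\arg\min_{f\in\G_m}\ \frac1n\sum_{i=1}^n\|f(x_i)-y_i\|^2+\lambda\|f\|_\G^2,
\qquad \G_m=\Bigl\{\sum_{j\le m}k(\cdot,x_j)b_j:\ b_j\in\Y\Bigr\}.
\end{equation}
Its coefficients can be taken in the span of the training outputs, so it is the estimator of \cite{GSS}. With $C_X=\E[\phi(x)\otimes\phi(x)]$, define the approximation error and the effective dimension by
\[
\mathcal A(\lambda)=\inf_{h\in\G}\bigl(\|h-f_\rho\|_\rho^2+\lambda\|h\|_\G^2\bigr),\qquad
\mathcal N(\lambda)=\Tr\bigl(C_X(C_X+\lambda I)^{-1}\bigr).
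\]
A bound $\mathcal A(\lambda)=O(\lambda^c)$ is a source condition of H\"older type. Our lower bounds apply to a much larger family of methods than \eqref{nys}.

\begin{definition}\label{def:risk}
A \emph{kernel expansion} is an estimator of the form
\[
\widehat f=\sum_{l=1}^n\sum_{i=1}^n k_l(\cdot,x_i)\,b_{li}.
\]
The $k_l$ are bounded measurable real functions, which may depend on $n,\K,\sigma$ but not on the sample. The $b_{li}\in\Y$ are arbitrary measurable functions of the sample, possibly randomized. For $y=z$ we set
\[
\RR_n=\RR_n(\K,\sigma)=\inf_{\widehat f}\ \sup_{\text{priors on }\K}\ \E\|\widehat f-f_\rho\|_\rho^2,
\]
where the infimum is over all kernel expansions.
\end{definition}

This covers all spectral filters, all rules for selecting landmarks among the inputs, and data-driven selection among $n$ kernels. The following elementary benchmark shows that any rate slower than $1/n$ is caused by the form of the estimator. Its upper bound is of a known type; compare \cite{LCL}.

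\begin{proposition}\label{prop:par}
For $y=z$, the estimator $\widetilde f=\sum_iz_iL_{z_i}/\sum_iL_{z_i}$ has risk at most $C/n$ for every prior on $\K$. Every estimator has worst-case risk at least $c/n$. The constants $C,c>0$ depend on $\K$ and $\sigma$.
\end{proposition}

\begin{proof}
Let $\widehat p$ and $\widehat g$ be the empirical versions of $p_\rho$ and $g=\E[zL_z]$. Then $p_\rho(\widetilde f-f_\rho)=(p_\rho-\widehat p)\widetilde f+\widehat g-g$, and $\|\widetilde f\|\le R$. By \eqref{moments}, the risk is at most
\[
\frac{4R^2}n\int\frac{\E L_z^2}{p_\rho}\dd\Gamma\le\frac{4R^2e^{5R^2}}n .
\]
For the lower bound, take two priors on the same two points, giving the first point mass $\frac12$ and $\frac12+\frac1{4\sqrt n}$. The Kullback--Leibler divergence between the two sample laws is bounded. The input densities are within a factor $2$ of each other, and by \eqref{bayes} the denoisers are at distance of order $n^{-1/2}$. Le Cam's two-point bound applies.
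\end{proof}

\section{Convergence Analysis of Kernel Denoising}\label{sec:3}

The estimator \eqref{nys} is linear in the responses. We therefore prove upper bounds for an arbitrary response with $\|y\|\le1$, and denoising follows by scaling. All constants and $o(\cdot)$ terms are uniform over the laws of $(z,y)$ in question.

\subsection{Preliminary lemmas}
The first lemma holds for any regression problem with bounded responses. It adapts the leave-one-out argument of Mourtada and Rosasco \cite{MR}.

\begin{lemma}\label{lem:oracle}
Suppose that $\E[\|y-f_\rho(x)\|^2\mid x]\le v^2$ and $1/\lambda\le m\le n/2$. Then
\[
\E\|\widehat f_{m,\lambda}-f_\rho\|_\rho^2\le24\,\mathcal A(\lambda)+16\,v^2\,\frac{\mathcal N(\lambda)}n .
\]
\end{lemma}

\begin{proof}
Add an independent pair $(x_{n+1},y_{n+1})$, and let $f^+$ minimize $\sum_{i\le n+1}\|f(x_i)-y_i\|^2+n\lambda\|f\|_\G^2$ over $\G_m$. Its fitted values are $H\mathbf y$, where $H=G(G+n\lambda I)^{-1}$ and $G$ is the Gram matrix of the projections of the $\phi(x_i)$ onto the span of the landmark features. We have $H_{ii}\le1/(1+n\lambda)\le1/2$.

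For $i>m$, let $f^{(i)}$ be the minimizer with the $i$th pair removed. It is a copy of $\widehat f_{m,\lambda}$ independent of that pair, and
\[
f^+(x_i)=H_{ii}y_i+(1-H_{ii})f^{(i)}(x_i).
\]
Given the inputs, $y_i$ has mean $f_\rho(x_i)$ and is independent of $f^{(i)}$. Hence $\E\|f^+(x_i)-f_\rho(x_i)\|^2$ is at least a quarter of the risk of $\widehat f_{m,\lambda}$. Sum over $i>m$ and use the bias--variance decomposition given the inputs. For every $g\in\G_m$ depending only on the inputs, we obtain
\begin{equation}\label{loo}
\E\|\widehat f_{m,\lambda}-f_\rho\|_\rho^2\le\frac8{n+1}\,\E\Bigl[\sum_{i\le n+1}\|g(x_i)-f_\rho(x_i)\|^2+n\lambda\|g\|_\G^2+v^2\Tr H\Bigr].
\end{equation}
The matrix $G$ is dominated by the full Gram matrix, and $A\mapsto\Tr A(A+n\lambda I)^{-1}$ is monotone and concave. Thus $\E\Tr H\le\mathcal N(\lambda/2)\le2\mathcal N(\lambda)$.

Fix $h\in\G$. Let $S_m=\sum_{j\le m}\phi(x_j)\otimes\phi(x_j)$ and $Q_m=(I+S_m)^{-1}$ act on the factor $\mathcal H$. Then $g=h-Q_mh$ lies in $\G_m$, with $\|g\|_\G\le\|h\|_\G$, and
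\[
\sum_{j\le m}\|Q_mh(x_j)\|^2=\ip h{Q_mS_mQ_mh}_\G\le\|h\|_\G^2/4 .
\]
The Sherman--Morrison formula gives $\|Q_mh(x_{m+1})\|\le2\|Q_{m+1}h(x_{m+1})\|$. By exchangeability, it follows that $\E\|Q_mh(x_i)\|^2\le\|h\|_\G^2/m\le\lambda\|h\|_\G^2$ for every $i$. The first two terms in the bracket of \eqref{loo} therefore have mean at most $3(n+1)(\|h-f_\rho\|_\rho^2+\lambda\|h\|_\G^2)$.
\end{proof}

The next lemma is the source of all the regularity we use.

\begin{lemma}\label{lem:taylor}
Let $\|y\|\le1$, and let $u$ be a point at which \eqref{bayes} is defined. There are signed measures $\nu_d$ on $\{\|y\|\le1\}\times\K^d$, of total variation at most $5\cdot2^d$, with the following property. If
\[
A_d(v_1,\dots,v_d)=\int y\prod_{i\le d}\ip{z^{(i)}}{v_i}\dd\nu_d(y,z^{(1)},\dots,z^{(d)}),
\]
then $f_\rho(u+v)=\sum_{d\ge0}A_d(v,\dots,v)$ whenever $\sup_{z\in\K}|\ip zv|\le1/4$.
\end{lemma}

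\begin{proof}
Write $\E_u$ for the posterior expectation at $u$. By \eqref{bayes},
\[
f_\rho(u+v)=\E_u\bigl[ye^{\ip zv}\bigr]\sum_{l\ge0}\bigl(1-\E_ue^{\ip zv}\bigr)^l .
\]
Expand the exponentials, and write each product of expectations as an integral over independent copies. The total mass in degree $d$ is at most the coefficient of $t^d$ in $e^t/(2-e^t)$. This series has nonnegative coefficients, and its value at $t=1/2$ is less than $5$.
\end{proof}

Finally, approximation under the noise law suffices to construct a kernel.

\begin{lemma}\label{lem:kernel}
Let $V\subset L^2(\Gamma)$ have dimension at most $n^{1/8}$, and let $n$ be large. There is a kernel, depending only on $V$ and $n$, such that for $\lambda=n^{-1/2}$, $m=\lceil\sqrt n\rceil$ and $\|y\|\le1$,
\[
\E\|\widehat f_{m,\lambda}-f_\rho\|_\rho^2\le e^{C\sqrt{\log n}}\bigl(\delta^2+n^{-1/8}\bigr),\qquad
\delta=\dist_{L^2(\Gamma;\Y)}(f_\rho,V\otimes\Y).
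\]
The constant $C$ depends only on $R$.
\end{lemma}

\begin{proof}
Let $\Phi(x)$ be the vector of values of an orthonormal basis of $V$. The set $B=\{\|\Phi\|\le n^{1/8}\}$ has $\Gamma(B^c)\le n^{-1/8}$. Use the feature map $\phi=n^{-1/8}1_B\Phi$, for which $\mathcal N(\lambda)\le n^{1/8}$.

Let $h$ be $1_B$ times the projection of $f_\rho$ onto $V\otimes\Y$. Then $\sup_x\|h(x)\|\le\|h\|_\G\le n^{1/8}$ and $\int\|h-f_\rho\|^2\dd\Gamma\le\delta^2+n^{-1/8}$. Put $q=\sqrt{\log n}$ and $t=e^{(R^2+1)q}$. By \eqref{moments}, $\rho_X(p_\rho>t)\le t^{-q}e^{q^2R^2}=1/n$. Hence
\[
\mathcal A(\lambda)\le t(\delta^2+n^{-1/8})+4n^{-3/4}+n^{-1/4},
\]
and Lemma~\ref{lem:oracle} completes the proof.
\end{proof}

\subsection{A lower bound for every kernel}
The obstruction already appears for priors with two atoms, whose denoisers are built from $\tanh$. The Hermite coefficients of such a function decay only like $e^{-c\sqrt d}$, a phenomenon that goes back to Hille \cite{Hille}. We need a version that is uniform in the slope.

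\begin{lemma}\label{lem:tanh}
Let $a>0$, and let $q\ge1$ be an integer. In $L^2(N(0,1))$, the component of $t\mapsto\tanh(at)$ in Hermite degrees at least $q$ has norm at least
\[
\frac1{2a}e^{-\pi\sqrt q/a}-e^{-q/2}.
\]
\end{lemma}

\begin{proof}
Call this norm $\tau$. Let $t$ be standard normal and $\omega=2\sqrt q$. The squared moduli of the normalized Hermite coefficients of $e^{i\omega t}$ form the Poisson distribution with mean $4q$. Its mass below $q$ is at most $e^{-4q}(4e)^q\le e^{-q}$. Thus $\E[\tanh(at)\sin\omega t]\le\tau+e^{-q/2}$. On the other hand,
\[
\tanh(at)=\frac1a\int_0^\infty\frac{\sin bt}{\sinh(\pi b/2a)}\dd b,\qquad
\E[\sin bt\,\sin\omega t]=\frac{e^{-(\omega-b)^2/2}-e^{-(\omega+b)^2/2}}2 .
\]
The last expression is nonnegative for $b\ge0$, and it is at least $1/4$ on $[\omega-1,\omega]$. Since $1/\sinh u\ge2e^{-u}$, we get $\E[\tanh(at)\sin\omega t]\ge(2a)^{-1}e^{-\pi\omega/2a}$.
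\end{proof}

Let $M(r)$ be the supremum of the cardinalities of sets $\{z_0,z_1,\dots\}\subset\K$ with
\[
\|z_i-z_0\|\le r\quad\text{for all }i,\qquad\|z_i-z_j\|>r/2\quad\text{for }i\ne j .
\]
The next proof uses the dimension argument for linear approximation, as in Barron \cite{Barron}. That argument needs a subspace independent of the target, whereas the law of the centres $x_i$ depends on the prior. A coupling removes this dependence.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds and $n\ge n_0(R,\sigma)$. If $M(r)\ge n^6$ and $r\sqrt{\log n}\ge3\sigma$, then
\[
\RR_n\ge\exp\Bigl(-500\,\frac{\sigma\sqrt{\log n}}r\Bigr).
\]
\end{theorem}

\begin{proof}
Below, $c$ and $C$ depend only on $R$. Note that $r<4R$. Take $n^6$ points as in the definition of $M(r)$, and translate inputs and outputs so that $z_0=0$. This translates the kernels and adds a constant term to $\widehat f$.

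\step{Directions}
Keep $M\ge(n^6-1)/2$ of the nonzero points, with norms in one interval of length $r/4$, and put $\theta_i=z_i/\|z_i\|$. The identity
\[
\|z_i-z_j\|^2=(\|z_i\|-\|z_j\|)^2+\|z_i\|\|z_j\|\,\|\theta_i-\theta_j\|^2
\]
gives $\|\theta_i-\theta_j\|^2>3/16$ for $i\ne j$. Hence, for each $i$, at most one $j$ has $\|\theta_i+\theta_j\|^2\le3/64$. It follows that $|\ip{\theta_i}{\theta_j}|\le1-3/128$ for all but at most two values of $j$.

\step{Priors}
The $i$th prior puts masses proportional to $1$ and $e^{\|z_i\|^2/2}$ on $0$ and $z_i$. Its input density and denoiser are
\[
p_i(x)=\frac{1+e^{\ip{z_i}x}}{1+e^{\|z_i\|^2/2}}\ge c,\qquad
f_i=\frac{z_i}2(1+\psi_i),\qquad\psi_i(x)=\tanh\bigl(a_i\ip{\theta_i}x\bigr),
\]
where $a_i=\|z_i\|/2\in[r/4,R]$. Let $q=\lceil300\log n\rceil$, and let $\Pi$ be the projection of $L^2(\Gamma)$ onto Hermite degrees at least $q$. The hypothesis on $r$ gives $4\pi\sqrt q/r\le q/4$. For large $n$, Lemma~\ref{lem:tanh} therefore yields
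\[
\|\Pi\psi_i\|\ge\tau:=\frac1{4R}e^{-4\pi\sqrt q/r}.
\]
Put $g_i=\Pi\psi_i/\|\Pi\psi_i\|$. The normalized Hermite polynomials of degree $d$ in $\ip{\theta_i}x$ and $\ip{\theta_j}x$ have inner product $\ip{\theta_i}{\theta_j}^d$. So $|\ip{g_i}{g_j}|\le|\ip{\theta_i}{\theta_j}|^q$, and each absolute row sum of the Gram matrix of the $g_i$ is at most $2+Mn^{-7}\le3$.

For a finite-dimensional $V\subset L^2(\Gamma)$, let $P$ be the projection onto $\Pi V$. We have shown that
\begin{equation}\label{dim}
\dist(\psi_i,V)^2\ge\tau^2(1-\|Pg_i\|^2),\qquad\sum_i\|Pg_i\|^2\le3\dim V .
\end{equation}

\step{Coupling}
Let $u_1,u_2,\dots$ be independent with law $\Gamma$, and put
\[
V=\operatorname{span}\{1,\ k_l(\cdot,u_j):\ l\le n,\ j\le n^4\}.
\]
This space does not depend on $i$. For the $i$th prior, accept each $u_j$ independently with probability $\min\{1,p_i(u_j)/n^2\}$. We have $\int(p_i-n^2)_+\dd\Gamma\le n^{-2}\int p_i^2\dd\Gamma\le C/n^2$. So the acceptance rate is at least $1/(2n^2)$, and the accepted points are independent with a law within $C/n^2$ of $p_i\Gamma$ in total variation.

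The training sample can thus be constructed so that its inputs are the first $n$ accepted points, except with probability $C/n$. By Markov's inequality, these points are among $u_1,\dots,u_{n^4}$, except with probability $2/n$. Outside these two events $\ip{\widehat f}{\theta_i}\in V$, and therefore
\[
\int\|\widehat f-f_i\|^2p_i\dd\Gamma\ge c\,r^2\dist(\psi_i,V)^2 .
\]
By \eqref{dim}, the risk averaged over the $M$ priors is at least
\[
c\,r^2\tau^2\Bigl(1-\frac{3(n^5+1)}M-\frac Cn\Bigr)\ge\frac c2\,r^2\tau^2 .
\]
Finally, $8\pi\sqrt{300}<440$ and $r^2\ge e^{-2/r}$. Since $\sqrt{\log n}/r\ge\sqrt{\log n}/(4R)\to\infty$, the remaining factors are absorbed by the constant $500$.
\end{proof}

\subsection{The phase transition on Sobolev classes}
For the matching upper bound we use a weighted Hermite expansion. Such expansions are applied to Lipschitz operators in \cite{AGM,Liu}, where one derivative is controlled. Lemma~\ref{lem:taylor} lets us use a growing number of derivatives.

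\begin{lemma}\label{lem:hermite}
Let $\K=\mathcal E_s(R)$ and $L\ge1$. Let $q$ be an integer with $1\le q\le\min\{L,L^{s+1/2}/R\}$. There is a space $V\subset L^2(\Gamma)$ with $\log\dim V\le B_sL$, where $B_s$ depends only on $s$, such that for all laws with $\|y\|\le1$,
\[
\dist_{L^2(\Gamma;\Y)}(f_\rho,V\otimes\Y)^2\le100\,e^{-q/2}.
\]
\end{lemma}

\begin{proof}
Let $c_\alpha\in\Y$ be the coefficients of $f_\rho$ in the orthonormal Hermite basis, indexed by finitely supported multi-indices. Put $w_j=j^{2s}$ and $u=1/(8R^2q)$, and define
\[
G_\alpha(t)=\prod_j(1+tw_j)^{\alpha_j}=\sum_de_d(\alpha)t^d,\qquad\Lambda=\{\alpha:\ G_\alpha(u)<e^{q/2}\}.
\]
Let $V$ be spanned by the Hermite polynomials with indices in $\Lambda$.

\step{Bound for the error}
By Lemma~\ref{lem:taylor} and the triangle inequality in the weighted tensor norm, for almost every $x$,
\[
\sum_{j_1,\dots,j_d}w_{j_1}\cdots w_{j_d}\,\|\partial_{j_1}\cdots\partial_{j_d}f_\rho(x)\|^2\le25\,(d!)^2(2R)^{2d}.
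\]
Gaussian integration by parts gives $\int\|\partial^\beta f_\rho\|^2\dd\Gamma=\beta!\sum_\alpha\binom\alpha\beta\|c_\alpha\|^2$. Each $\beta$ with $|\beta|=d$ occurs $d!/\beta!$ times in the sum above. The integral of that sum is therefore $d!\sum_\alpha e_d(\alpha)\|c_\alpha\|^2$, and
\begin{equation}\label{weighted}
\sum_\alpha\|c_\alpha\|^2\sum_{d\le q}e_d(\alpha)u^d\le25\sum_{d\le q}\frac{d!}{(2q)^d}\le50 .
\end{equation}
If $\alpha\notin\Lambda$, choose $t\le u$ with $G_\alpha(t)=e^{q/2}$. The probability weights $e_d(\alpha)t^d/G_\alpha(t)$ have mean
\[
\sum_j\alpha_j\frac{tw_j}{1+tw_j}\le\log G_\alpha(t)=\frac q2 .
\]
At least half of their mass lies on $d\le q$. The inner sum in \eqref{weighted} is then at least $e^{q/2}/2$, which proves the error bound.

\step{Bound for the dimension}
Put $\tau=L/q\ge1$. Since $1+\tau uw_j\le(1+uw_j)^\tau$, every $\alpha\in\Lambda$ satisfies $\prod_j(1+\tau uw_j)^{\alpha_j/s}\le e^{L/2s}$. Summing the reciprocals of these products over all $\alpha$ gives
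\[
|\Lambda|\le e^{L/2s}\prod_j\bigl(1-(1+\tau uj^{2s})^{-1/s}\bigr)^{-1}.
\]
The logarithm of the last product is at most
\[
(\tau u)^{-1/2s}\int_0^\infty-\log\bigl(1-(1+t^{2s})^{-1/s}\bigr)\dd t .
\]
The integral is finite, and $(\tau u)^{-1}=8R^2q^2/L\le8L^{2s}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:sobolev}
Let $\K=\mathcal E_s(R)$ and
\[
E_n=\min\Bigl\{\log n,\ \frac\sigma R(\log n)^{s+1/2}\Bigr\}.
\]
There are constants $c_s,C_s>0$, depending only on $s$, such that for all $n\ge n_0(s,R,\sigma)$,
\[
e^{-C_sE_n}\le\RR_n\le e^{-c_sE_n}.
\]
The upper bound is attained by the Nystr\"om estimator \eqref{nys} with $m=\lceil\sqrt n\rceil$, $\lambda=n^{-1/2}$ and a kernel depending only on $n,s,R,\sigma$.
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:hermite} with $L=(\log n)/(8B_s)$ and the largest admissible $q$. Then $\dim V\le n^{1/8}$, and $q$ is comparable to $E_n$ with constants depending only on $s$. Since $\sqrt{\log n}=o(E_n)$, Lemma~\ref{lem:kernel} gives the claim.

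For the lower bound, Proposition~\ref{prop:par} gives $\log(1/\RR_n)\le2\log n$. Put $D=\lceil6\log_2n\rceil$ and $r=RD^{-s}$. The ellipsoid contains the $D$-dimensional ball of radius $r$ about the origin. By comparison of volumes, a maximal $r/2$-separated subset of this ball containing $0$ has at least $2^D$ points. Thus $M(r)\ge n^6$.

If $r\sqrt{\log n}\ge3$, Theorem~\ref{thm:lower} gives $\log(1/\RR_n)\le500D^s\sqrt{\log n}/R$. Otherwise $2\log n\le6D^s\sqrt{\log n}/R$, and the same bound holds. Hence $\log(1/\RR_n)\le C_sE_n$.
\end{proof}

\subsection{Source conditions above the threshold}
For $s>1/2$, the norm $\|x\|_{-s}^2=\sum_jj^{-2s}x_j^2$ of a noisy input is finite almost surely. We may then use the inverse multiquadric kernel
\begin{equation}\label{imq}
k(x,x')=\bigl(1+\gamma\|x-x'\|_{-s}^2\bigr)^{-1/2}=\int_0^\infty e^{-t\|x-x'\|_{-s}^2}\mu(t)\dd t,\qquad\mu(t)=\frac{e^{-t/\gamma}}{\sqrt{\pi\gamma t}} .
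\end{equation}
Approximation of analytic functions by rescaled Gaussian kernels is well understood in finite dimension \cite{VZ}. In the next proof we localize a growing number of coordinates and remove the effect of the others by extrapolating in the bandwidth.

\begin{theorem}\label{thm:imq}
Suppose that Assumption~\ref{ass} holds with $\K=\mathcal E_s(R)$, $s>1/2$ and $\|y\|\le1$. Let $\eta>0$, and fix $\gamma\ge\gamma_0(R,\sigma,\eta)$ in \eqref{imq}. Then, uniformly over the laws of $(z,y)$ and over $\lambda\in(0,1]$,
\[
\mathcal A(\lambda)\le C\lambda^{1-\eta},\qquad\mathcal N(\lambda)\le C\lambda^{-\frac1{2s}-\eta}.
\]
Consequently, for $\lambda=n^{-2s/(2s+1)}$, $m=\lceil1/\lambda\rceil$ and large $n$,
\[
\E\|\widehat f_{m,\lambda}-f_\rho\|_\rho^2\le Cn^{-\frac{2s}{2s+1}+\eta}.
\]
\end{theorem}

\begin{proof}
The last claim follows from the first two and Lemma~\ref{lem:oracle}. Since $\mathcal A(\lambda)\le1$ and $\mathcal N(\lambda)\le1/\lambda$, it suffices to treat small $\lambda$. We may assume $R\ge1$.

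\step{Localization}
Fix $\beta\in(1/2,s)$ and put $\iota=(\beta-1/2)/2$. For large $T$, let $J=\lceil T/\log^2T\rceil$, so that $T^J=e^{o(T)}$. Split $x$ into its first $J$ coordinates $x_{\le J}$ and the remainder $x_{>J}$. By Gaussian concentration, with probability at least $1-2e^{-T}$,
\begin{equation}\label{good}
\|x\|_{-\beta}\le C+\sqrt{2T}\le T-1,\qquad
\|x_{>J}\|_{-\beta}\le CJ^{1/2-\beta}+\sqrt{2T}J^{-\beta}\le T^{-\iota}.
\end{equation}
We use the coordinates $\bar x=(j^{-s}x_j)_j\in\ell^2$ and write $f_\rho(x)=F(\bar x)$. We have $\ip zx=\ip{(j^sz_j)_j}{\bar x}$, and the first vector on the right has norm at most $R$. Thus $F$ is defined on all of $\ell^2$, and in these coordinates the forms $A_d$ of Lemma~\ref{lem:taylor} have Hilbert--Schmidt norm at most $5(2R)^d$.

\step{Bound for $\mathcal A(\lambda)$}
Put $c=(24R)^{-2}$ and $q=\lceil cT\rceil$. Let $P_u$ be the Taylor polynomial of $F$ at $u$ of degree less than $q$. Then
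\begin{equation}\label{rem}
\|F(u+v)-P_u(v)\|\le11\,(4R\|v\|)^q\qquad(u,v\in\ell^2).
\end{equation}
For $4R\|v\|\le1$ this follows by summing the tail of the series. Otherwise it follows by bounding $F$ and $P_u$ separately.

For $t\in[T,2T]$, let $\G^t$ be the vRKHS of the Gaussian kernel $e^{-t\|v-v'\|^2}$. This kernel has the feature map $\bigl(e^{-t\|v\|^2}\sqrt{(2t)^d/d!}\,v^{\otimes d}\bigr)_d$. Hence $v\mapsto e^{-t\|v\|^2}P_u(v)$ has squared norm at most $25\sum_{d<q}d!\,(2R^2/t)^d\le50$. Regard $\mathbb R^J$ as a subspace of $\ell^2$, and set
\[
h_t(\bar x)=(t/\pi)^{J/2}\int_{[-T,T]^J}e^{-t\|\bar x-u\|^2}P_u(\bar x-u)\dd u .
\]
By translation invariance, $\sup\|h_t\|\le\|h_t\|_{\G^t}\le8(2T)^{3J/2}=e^{o(T)}$.

Let $x$ satisfy \eqref{good}, and put $\delta=\|\bar x_{>J}\|^2\le T^{-2\iota}$. Let $W\sim N(0,I_J/2t)$ and $U=\bar x_{\le J}+W$. Then
\[
h_t(\bar x)=e^{-t\delta}\,\E\bigl[1_{\{U\in[-T,T]^J\}}P_U(\bar x-U)\bigr].
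\]
The moments of the chi-square law give $(\E\|W\|^q)^{1/q}\le\sqrt{(J+q)/2T}\le\sqrt c$ for large $T$. It follows that $\E(4R\|\bar x-U\|)^q\le(8R\sqrt c)^q=3^{-q}$. Moreover, $U$ leaves the cube with probability at most $\E\|W\|^q\le3^{-q}$. By \eqref{rem},
\begin{equation}\label{damped}
\|h_t(\bar x)-e^{-t\delta}F(\bar x)\|\le12\,e^{-cT}.
\end{equation}

We remove the factor $e^{-t\delta}$ by extrapolating to $t=0$. Let $D=\lceil T/\sqrt{\log T}\rceil$, let $\mathsf P_d$ be the Legendre polynomials, and put
\[
a(t)=\frac1T\sum_{d<D}(2d+1)\,\mathsf P_d(-3)\,\mathsf P_d(2t/T-3).
\]
By orthogonality, $\int_T^{2T}a(t)Q(t)\dd t=Q(0)$ for all polynomials $Q$ of degree less than $D$. Since $|\mathsf P_d(-3)|\le6^d$, we have $T|a|\le D^26^D=e^{o(T)}$ on $[T,2T]$. Taylor's formula gives, for large $T$,
\[
\Bigl|\int_T^{2T}a(t)e^{-t\delta}\dd t-1\Bigr|\le D^26^D\frac{(2T\delta)^D}{D!}\le D^2\bigl(12e\sqrt{\log T}\;T^{-2\iota}\bigr)^D\le e^{-T}.
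\]
Set $h=\int_T^{2T}a(t)h_t\dd t$. By \eqref{damped}, $\|h-F\|\le e^{-cT+o(T)}$ on the event \eqref{good}, and $\|h\|\le e^{o(T)}$ everywhere. Hence $\|h-f_\rho\|_\rho^2\le e^{-cT}$ for large $T$. The mixture representation \eqref{imq} gives
\[
\|h\|_\G^2\le\int_T^{2T}\frac{a(t)^2\|h_t\|_{\G^t}^2}{\mu(t)}\dd t\le e^{2T/\gamma+o(T)}.
\]
Taking $T=c^{-1}\log(1/\lambda)$ and $\gamma_0=3/(c\eta)$ proves the bound on $\mathcal A(\lambda)$.

\step{Bound for $\mathcal N(\lambda)$}
Cover the $\|\cdot\|_{-\beta}$-ball of radius $T$ in $\mathbb R^J$ by $(3T^2)^J=e^{o(T)}$ balls of radius $1/T$. Put $\omega_j=j^{\beta-s}/2$. If $x$ satisfies \eqref{good} and $T$ is large, there is a centre $u$ such that $v=\bar x-\bar u$ and $v'=(v_j/\omega_j)_j$ obey
\[
\|v\|^2\le\|v'\|^2=4\|x-u\|_{-\beta}^2\le1/(12\gamma).
\]
For each fixed $u$, a feature map of $k$, with values in $L^2((0,\infty);\ell^2)$, is
\[
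\Bigl(\sqrt{\mu(t)}\,e^{-t\|v\|^2}(2t)^{|\alpha|/2}\,\frac{v^\alpha}{\sqrt{\alpha!}}\Bigr)_{t,\alpha}.
\]
Discard the indices with $\omega^\alpha<e^{-T/2}$. The squared error is at most $e^{-T}\int\mu(t)e^{2t\|v'\|^2}\dd t\le2e^{-T}$. Next replace $e^{-b}$, where $b=t\|v\|^2$, by its Taylor polynomial of degree less than $\lceil T\rceil$. The remainder is at most $2^{-T}e^{2b}$, so this step has squared error at most $4^{-T}\int\mu(t)e^{6t\|v\|^2}\dd t\le2e^{-T}$.

The resulting vectors lie in a fixed space, with $\lceil T\rceil$ dimensions for each retained $\alpha$. For any $\theta>1/(s-\beta)$, the number of retained indices is at most $e^{\theta T/2}\prod_j(1-\omega_j^\theta)^{-1}$, and this product is finite. The space $\mathcal H$ embeds isometrically in each of the feature spaces. Projecting back and adding over the centres, we obtain a subspace $S\subset\mathcal H$ with
\[
\dim S\le e^{\theta T/2+o(T)},\qquad\E\dist(\phi(x),S)^2\le10\,e^{-T}.
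\]
Splitting the trace over $S$ and $S^\perp$ gives $\mathcal N(\lambda)\le\dim S+10e^{-T}/\lambda$. With $e^{-(1+\theta/2)T}=\lambda$, this is at most $\lambda^{-\theta/(\theta+2)-o(1)}$. Finally, $\theta/(\theta+2)$ can be made arbitrarily close to $1/(2s)$ by taking $\beta$ close to $1/2$ and $\theta$ close to $1/(s-\beta)$.
\end{proof}

\begin{corollary}\label{cor:one}
For $\K=\mathcal E_s(R)$ with $s>1/2$, we have $\RR_n=n^{-1+o(1)}$.
\end{corollary}

\begin{proof}
Compute the estimator $\widetilde f$ of Proposition~\ref{prop:par} from half of the sample. On the other half, run \eqref{nys} with the kernel \eqref{imq}, the responses $\widetilde f(x_i)$ and $m=1/\lambda=\lfloor n/4\rfloor$. Given $\widetilde f$, these responses are noiseless, and their approximation error is at most $2\mathcal A(\lambda)+2\|\widetilde f-f_\rho\|_\rho^2$. Lemma~\ref{lem:oracle} with $v=0$ gives risk $O(n^{-1+\eta})$ for any $\eta>0$. The lower bound is in Proposition~\ref{prop:par}.
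\end{proof}

\begin{remark}
The source condition of \cite{GSS} places the target in $\G$. For the kernel \eqref{imq}, or a Gaussian kernel in the same norm, no nonzero Bayes denoiser lies in $\G$. Indeed, elements of $\G$ are continuous and vanish at infinity, and the law of $\bar x$ has full support. But the $j$th coordinate of $f_\rho(te_j)$ tends to the essential supremum and infimum of $z_j$ as $t\to\pm\infty$. Theorem~\ref{thm:imq} shows that above the threshold this misspecification costs an arbitrarily small power.
\end{remark}

\subsection{General signal classes}
Let $N(B,\varepsilon)$ be the covering number of $B\subset\ell^2$. We use the following consequence of Pisier's bound on $\ell$-approximation numbers \cite[Theorem 9.1]{Pisier}; see also \cite{LL}.

\begin{lemma}[\cite{Pisier,LL}]\label{lem:pisier}
Let $B\subset\ell^2$ be compact, convex and symmetric, with $\log N(B,\varepsilon)=O(\varepsilon^{-\kappa})$ for some $0<\kappa<2$. There is a constant $C$ such that, for every $D\ge1$, some orthogonal projection $\Pi$ of rank at most $D$ satisfies
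\[
\E\sup_{z\in B}|\ip{(I-\Pi)z}\xi|\le CD^{1/2-1/\kappa}\log(2D).
\]
\end{lemma}

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}[label=(\alph*)]
\item If $\log N(\operatorname{conv}\K,\varepsilon)=O(\varepsilon^{-\kappa})$ for some $0<\kappa<2$, then $\RR_n=O(n^{-c})$, where $c>0$ depends only on $\kappa$. This rate is attained by \eqref{nys} with $m=\lceil\sqrt n\rceil$ and a suitable kernel.
\item If $\log N(\K,\varepsilon)$ is not $O(\varepsilon^{-2})$, then $\RR_n$ is not $O(n^{-c})$ for any $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The closed symmetric convex hull of $\K$ satisfies the same entropy bound. Apply Lemma~\ref{lem:pisier} to it with $D=1,2,4,\dots,2^{l-1}$, and let $\Pi_l$ project onto the sum of the resulting ranges. Put $\Pi_0=0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. These are mutually orthogonal projections, $\Delta_l$ has rank at most $2^l$, and $z=\sum_{l\ge1}\Delta_lz$ for $z\in\K$.

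Fix $b>0$ with $2b<1/\kappa-1/2$, and define
\[
|x|_l=\sup_{z\in\K}|\ip z{\Delta_lx}|,\qquad|x|_*=\sum_{l\ge1}2^{bl}|x|_l .
\]
Orthogonal projections do not increase Gaussian width, so $\E|\xi|_l\le C2^{-2bl}$. Thus $|\cdot|_*$ is a measurable seminorm that is finite almost surely, and we may use the version $\ip zx=\sum_l\ip z{\Delta_lx}$ in \eqref{bayes}. The terms of $|\xi|_*$ are independent, involve finitely many dimensions each, and have summable means. Hence $B_*=\{|x|_*\le1/12\}$ has positive measure.

We now use the covering argument of Kuelbs and Li \cite{KL}. Let $T$ be a large integer, and let $B_T$ be the ball of radius $2\sqrt T$ in $\ell^2$. By the Gaussian isoperimetric inequality \cite{Borell}, $B_*+B_T$ has measure at least $1-e^{-T}$. Take a maximal subset $U\subset B_T$ with pairwise $|\cdot|_*$-distances greater than $1/6$. The sets $u+B_*$, $u\in U$, are disjoint, and each has measure at least $e^{-2T}\Gamma(B_*)$ by the Cameron--Martin formula. Hence $|U|\le Ce^{2T}$. Outside a set of measure $e^{-T}$, we can therefore partition the input space into cells indexed by $U$, on which $|x-u|_*\le1/4$.

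On the cell of $u$, Lemma~\ref{lem:taylor} with $v=x-u$ gives
\[
f_\rho(x)=\sum_{d\ge0}\ \sum_{l_1,\dots,l_d\ge1}A_d(\Delta_{l_1}v,\dots,\Delta_{l_d}v).
\]
The terms with $l_1+\dots+l_d>T$ have total norm at most $5\cdot2^{-bT}\sum_d(2|v|_*)^d\le10\cdot2^{-bT}$. There are $2^T$ remaining terms. Each is a combination, with coefficients in $\Y$, of at most $2^T$ monomials that do not depend on the prior.

Let $V$ be spanned by these monomials restricted to their cells. For large $T$,
\[
\dim V\le C4^Te^{2T}\le e^{4T},\qquad\dist(f_\rho,V\otimes\Y)^2\le100\cdot4^{-bT}+e^{-T}.
\]
Apply Lemma~\ref{lem:kernel} with $T=\lfloor(\log n)/32\rfloor$.

(b) For coverings with centres in $\K$, maximal separated sets give $N(\K,r/2)\le M(r)N(\K,r)$. If $r^2\log M(r)$ were bounded, summing over dyadic scales would give $\log N(\K,\varepsilon)=O(\varepsilon^{-2})$. So for every $A>0$ there is $r<4R$ with $\log M(r)>A/r^2$.

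Put $n=\lfloor e^{A/6r^2}\rfloor$, which tends to infinity with $A$. For large $A$ we have $M(r)\ge n^6$ and $r\sqrt{\log n}\ge\sqrt{A/7}$. Theorem~\ref{thm:lower} gives $\RR_n\ge n^{-500\sqrt{7/A}}$.
\end{proof}

\begin{remark}
In case (b), no bounded kernel satisfies a H\"older source condition $\mathcal A(\lambda)\le C\lambda^c$ uniformly over the priors. Otherwise Lemma~\ref{lem:oracle} and $\mathcal N(\lambda)\le1/\lambda$ would give an algebraic rate. Between (a) and (b), the exponent can depend on the noise level, as $\mathcal E_{1/2}(R)$ shows. We do not classify all classes in this critical range.
\end{remark}

\section{Applications}\label{sec:4}

We consider three of the tasks studied numerically in \cite{GSS}. The statements are asymptotic and worst-case, so they do not predict the outcome of a particular experiment. The lower bounds concern scalar multiplicative kernels as in Definition~\ref{def:risk}. They do not cover features learned from the data.

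\subsection{Signal Denoising}
Let $\K$ consist of the functions on $[0,1]$ with $|z|\le1$ and total variation at most $4$. This class is convex and has $L^2$ entropy $O(1/\varepsilon)$ \cite{BS}. By Theorem~\ref{thm:general}(a), Nystr\"om regression learns all its Bayes denoisers at an algebraic rate, with an exponent independent of $\sigma$. In particular, jumps are not an obstacle in one dimension.

\subsection{Image Denoising}
Images in a ball of $H^1$ on the two-dimensional torus have $s=1/2$. By Theorem~\ref{thm:sobolev}, the best exponent is proportional to $\sigma/R$ when the noise is small. For images with edges, there is no algebraic rate at any noise level.

\begin{corollary}
Let $\K$ consist of the functions on $[0,1]^2$ with $|z|\le1$ and total variation at most $4$. There is an absolute constant $C$ such that, for all large $n$,
\[
\RR_n\ge n^{-C\sigma/\sqrt{\log\log n}} .
\]
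\end{corollary}

\begin{proof}
Divide the square into an $h\times h$ grid, and consider the $h^h$ indicator functions obtained by choosing one cell in each row. They belong to $\K$. Each of them differs in at most $h/2$ rows from at most $2^hh^{h/2}$ members of the family. A greedy choice therefore gives at least $(h/4)^{h/2}$ images, any two of which differ in more than $h/2$ rows. Their squared distances lie in $(1/h,2/h]$, so $M(\sqrt{2/h})\ge(h/4)^{h/2}$. Apply Theorem~\ref{thm:lower} with $h=\lceil13\log n/\log\log n\rceil$.
\end{proof}

\subsection{Learning the Inverse Radon Transform}
Let the image $y$ lie in the unit ball of $L^2$ on the disc, and let $z=Ay$ be its sinogram. With the usual weighted norm on sinograms, the singular values of $A$ are of order $j^{-1/4}$ \cite{Natterer}. Suppose that the coefficients of $z$ in the singular system are observed as in \eqref{model}, and that the goal is to learn $\E[y\mid x]$.

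The set of sinograms lies between two ellipsoids with $s=1/4$. The upper bound of Theorem~\ref{thm:sobolev} applies, because it was proved for arbitrary bounded responses. In the proof of Theorem~\ref{thm:lower}, the target becomes $\frac12A^{-1}z_i(1+\psi_i)$, and $\|A^{-1}z_i\|\ge\|z_i\|/\|A\|$. Testing $\widehat f$ against the direction of $A^{-1}z_i$ gives the same lower bound. The best worst-case excess risk of a kernel expansion for this problem is therefore
\[
\exp\bigl(-\Theta\bigl(\sigma(\log n)^{3/4}\bigr)\bigr).
\]

\end{document}
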